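# The Exact Budget for Identifying Multiple Change Points in Piecewise Constant Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner queries a noisy step function on $[0,1]$ and must locate all $m$ change points to within $\eta$, failing with probability at most $\delta$. Known bounds on the required budget are loose by logarithmic factors. We determine the budget, including its leading constant, when the function contains narrow, well separated features. It is the sum of a detection cost and a localisation cost. Only clusters of jumps that cancel contribute to detection, and a cluster of width $s$ and energy $\mathcal E$ costs $2\big(\sqrt{\log\log(1/s)}+\sqrt{\log(1/\delta)}\big)^2/\mathcal E$ samples. Bandit feedback thus replaces the $\log(1/s)$ of classical multiscale detection by $\log\log(1/s)$. One policy attains this budget without knowing any position, width or jump, and we prove that no policy does uniformly better. We also show that the minimax squared error for step functions under bandit feedback is of order $(m/T)\log\log(T/m)$.

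## 1 Introduction

An experimenter mapping the phases of a material chooses each measurement after seeing the previous ones. A single transition can be found by bisection, because the two ends of the range behave differently. With several transitions, a narrow phase may sit between two identical ones. Measurements outside it then say nothing about its position or width.

Lazzaro and Pike-Burke (2025a) formalised the search for one transition as the fixed-budget *piecewise constant bandit* problem and left multiple change points open. Graf and Thuot (2026) showed that the spacing of the change points then matters, and gave bounds that match up to logarithmic factors. Those factors contain a basic question. With a uniform design, finding a segment of width $s$ carries a multiple testing penalty of $2\log(1/s)$. How much of this penalty can adaptive sampling remove?

We show that, with unit noise variance, the required budget is asymptotically

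$$
T^*=\underbrace{\max_{c}\frac{2\big(\sqrt{\log\log(1/s_c)}+\sqrt{\log(1/\delta)}\big)^2}{\mathcal E_c}}_{T_{\rm det}}
+\underbrace{\sum_{i=1}^m\frac{\log(1/\eta)}{I(|\Delta_i|/2)}}_{T_{\rm loc}} .\tag{1}
$$

The maximum is over clusters of change points whose jumps sum to zero, with width $s_c$ and energy $\mathcal E_c$. The $\Delta_i$ are the jumps, and $I(\alpha)$ is the capacity of the Gaussian channel with inputs $\pm\alpha$.

The iterated logarithm has a simple explanation. An adaptive learner can tolerate many false alarms, provided they cover so little of the space that resampling them is cheap. Each point lies in windows of about $\log(1/s)$ different sizes. The false alarm rate per window must therefore be below $1/\log(1/s)$.

Our contributions are as follows. **(i)** We give a policy that attains (1) without knowing the environment. **(ii)** We prove a matching lower bound for all adaptive policies, with no restriction on the relative sizes of $\eta$ and $\delta$. Its main tool is a martingale indexed by scale. **(iii)** We show that nearby jumps which do not cancel cost only a polylogarithm of their inverse spacing. **(iv)** We determine the minimax rate for estimating the whole reward function, with no separation assumption and with $m$ allowed to grow.

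## 2 Related Work

**Change Points Under Bandit Feedback.** Hall and Molchanov (2003) and Lan et al. (2009) analyse multi-stage designs for one jump. Lazzaro and Pike-Burke (2025a) show that one jump requires a budget of order $\Delta^{-2}\log(1/\eta\delta)$. For several jumps on a fixed grid, Lazzaro and Pike-Burke (2025b) obtain the expected sample size $8\sum_i\Delta_i^{-2}\log(1/\delta)$ as $\delta\to0$. Detection plays no role in that limit.

The closest work is Graf and Thuot (2026). With $d_i$ the spacing at change point $i$ and $H=\max_i1/(d_i\Delta_i^2)$, their high-probability bound contains the term $H\log H\,[\log(1/\delta)+\max_i\log(1/d_i)]$. For fixed $m$, Theorem 1(b) removes the factor $\log H$ and replaces $\log(1/d_i)$ by an iterated logarithm. Theorems 1(a) and 2 then identify the exact constants. Their result is more general in other respects: it allows sub-Gaussian noise and subsets of the change points, ignores gaps to the boundary, and has constants free of $m$.

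**Multiscale Detection.** The threshold $2\log(1/s)$ for uniform designs appears in Dümbgen and Spokoiny (2001), Arias-Castro et al. (2005) and Frick et al. (2014). Iterated logarithms arise passively when there is a single change point, through a mixture over scales anchored at the boundary (Gao et al., 2020; Verzelen et al., 2023). Our lower bound also mixes over scales, but must control a design that reacts to the data. The iterated logarithm of Farrell (1964) has a different source, namely deciding when to stop.

**Adaptive Sensing.** Repeatedly discarding unpromising locations removes logarithmic penalties for sparse signals (Haupt et al., 2011), including intervals of known length (Castro and Tánczos, 2015). Our scan applies this idea at all scales, in the form of Sequential Halving (Karnin et al., 2013). Castro et al. (2005) and Bull (2013) study adaptive designs for regression.

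**Noisy Binary Search.** Querying the posterior median goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Finishing with a second search among the queried points follows Ben-Or and Hassidim (2008) and Gretta and Price (2024). Our localisation step adapts these methods to estimated means.

## 3 Problem Setting

In round $t$ the learner plays $x_t\in[0,1]$ and observes $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent $N(0,1)$, and any other known variance is handled by rescaling. The mean reward is

$$f(x)=\mu_0+\sum_{i=1}^m\Delta_i\mathbb 1\{x>x_i^*\},\qquad 0<x_1^*<\dots<x_m^*<1,\quad\Delta_i\ne0 .$$

Its $m+1$ intervals of constancy are the *segments*. We assume $A:=\max f-\min f\le K$ for a fixed integer $K\geq 2$.

A policy is given $m$, $K$ and $\eta,\delta\in(0,1/4]$. It stops at a time $\tau$ and returns $\hat x_1,\dots,\hat x_m$. It **solves $f$ within budget $T$** if

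$$\mathbb P_f\big(\tau\le T\text{ and }|\hat x_i-x_i^*|<\eta\text{ for all }i\big)\ge1-\delta .$$

This covers both fixed-budget policies, for which $\tau=T$, and fixed-confidence policies.

We divide the change points into runs of consecutive ones, called *clusters*. The width $s_c$ of a cluster is the distance from its first point to its last. We require the gaps inside it to be at least $s_c/K$. Singletons are allowed, so such a division always exists. It is used only in the analysis.

A cluster is **closed** if its jumps sum to zero, and **open** otherwise. The function takes the same value $\mu$ on both sides of a closed cluster, whose *energy* is $\mathcal E_c=\int(f-\mu)^2$, integrated over its width. For example, a bump of height $\Delta$ and width $s$ has energy $s\Delta^2$.

The capacity in (1) is $I(\alpha)=\mathbb E\log\big(1+\tanh(\alpha(\alpha+\xi))\big)$ with $\xi\sim N(0,1)$. It is continuous and increasing, and

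$$(1-\alpha^2)\alpha^2/2\le I(\alpha)\le\alpha^2/2.\tag{2}$$

We set $T_{\rm det}=0$ if no cluster is closed.

Three further parameters enter only a remainder term:

- $\varrho$ is the smallest distance between two clusters, or between a cluster and $\{0,1\}$.
- $\ell$ is the length of the shortest segment.
- $D$ is the smallest non-zero value of $|\Delta_p+\dots+\Delta_{p'}|$ over runs inside one cluster.

The remainder is

$$R=\frac{N_0^2}{D^2}\log\frac{KN_0}{\delta D},\qquad\text{where }N_0=\frac1\varrho+\log\frac1\ell .$$

Throughout, $C$ and $c$ denote positive constants that depend only on $m$, $K$ and an accuracy parameter $\varepsilon$. In Section 5 and Appendix C they are universal.

## 4 Identifying the Change Points

Our policy, **Multiscale Sequential Halving (MSH)**, has three parts. *Scan* finds narrow features, *Resolve* isolates the change points, and *Refine* locates them. Fix a small $\varepsilon>0$ and put

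$$Q=\lceil8K/\varepsilon^2\rceil,\qquad k_*=2Q(m+\lceil\varepsilon^{-2}\rceil),\qquad\beta=\varepsilon^3/(256Q).$$

> **Algorithm 1 (MSH).** For epochs $r=1,2,\dots$, with $n=\lceil(1+\varepsilon)^r\rceil$:
> 1. Extend the *uniform sample* to one observation at each of the first $n$ points of the binary van der Corput sequence.
> 2. Run Scan at every level $j$ with $Q\le2^j\le n$.
> 3. Run Resolve$(N)$ for $N=2,4,8,\dots$, as long as its sample size $b$ is positive.
> 4. If $m$ of the intervals recorded so far are disjoint, run Refine on each of them and stop.

**Scan.** A *cell* of level $j$ is a dyadic interval of length $2^{-j}$. It contains at least $\lfloor n2^{-j}\rfloor$ points of the uniform sample. A *window* is a union of $Q$ consecutive cells. Given counts $N_B$ and empirical means $\bar y_B$ for its cells $B$, its score is

$$Z=\Big(\min_\mu\sum_BN_B(\bar y_B-\mu)^2\Big)^{1/2}.$$

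Let $k_j$ be the smallest number of the form $2^ik_*$, $i\ge0$, that is at least $\beta2^jj^{-1-\varepsilon}$. Keep the $k_j$ windows that score highest on the uniform sample, or all windows if there are fewer.

While more than $k_*$ windows remain, run halving rounds $i=1,2,\dots$. In round $i$, each remaining window takes $16i\lfloor n2^{-j}\rfloor$ fresh samples at the midpoint of each of its cells. The half with the higher fresh scores is kept. The windows left at the end *survive*.

**Resolve$(N)$.** To *evaluate* a point, average $b=\lfloor\varepsilon^2n/(C_1N^2)\rfloor$ fresh samples there. Two evaluated points *differ* if their averages are more than $(2+1/\varepsilon_1)w$ apart, where

$$w^2=(2/b)\log(16C_1N^2r^2/\delta).$$

The constant $\varepsilon_1$ comes from Lemma 2. The constant $C_1$ is chosen so that the following steps evaluate at most $C_1N$ points.

1. Evaluate $0,1/N,\dots,1$ and all cell endpoints of surviving windows of levels $j\le N$.
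2. For the first $m$ pairs of neighbouring points that differ, or all such pairs if there are fewer, bisect $N$ times. Each time, keep the half with the larger absolute empirical difference. Let $z$ be the last midpoint.
3. For each such $z$, evaluate the points $z+l2^{-i}\in[0,1]$ for integers $1\le i\le N$ and $|l|\le8K$.

Record $[a,a')$ for every pair $a<a'$ that differ.

**Refine.** On a recorded interval, repeatedly query the median of a posterior built from the estimated endpoint means. Then run a noisy binary search among the queried points. Appendix A.2 gives the details.

### 4.1 Upper Bound

**Theorem 1.** *For all $m$, $K$ and $\varepsilon>0$, there are constants $c_0,C$ and a tuning of MSH such that the following hold for all $f,\eta,\delta$.*

*(a) If every closed cluster has width at most $c_0\varrho$, then MSH solves $f$ within budget $(1+\varepsilon)T^*+CR$.*

*(b) Let $d_i$ be the length of the shorter segment adjacent to $x_i^*$. With no condition on clusters, MSH solves $f$ within budget*

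$$C\max_i\frac{\log(1/\delta)+\log\log\big(16K^2/(d_i\Delta_i^2)\big)}{d_i\Delta_i^2}+(1+\varepsilon)T_{\rm loc}.$$

*Proof sketch* (see Appendix A). The windows resampled at level $j$ cover a fraction $O(\beta Qj^{-1-\varepsilon})$ of the space. These fractions have a small sum, so nearly all the detection budget goes to the uniform sample. A window ranks among them once its squared signal exceeds about $2\log j$, and $j\approx\log_2(1/s)$. Open clusters need no scan, because bisection leads to them. ∎

In particular, two jumps at distance $s$ that do not cancel contribute only $\operatorname{polylog}(1/s)$, through $R$. If they cancel, they cost more than $1/(s\Delta^2)$.

### 4.2 Lower Bound

Call a sequence of problems $(f,\eta,\delta)$, with $m$ and $K$ fixed, **sparse** if $\eta,\delta\to0$ and there are $\bar s\to0$ and a fixed $\gamma>0$ such that:

- some cluster is closed;
- all clusters have width at most $\bar s$, and closed clusters have width at least $\bar s^K$;
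- $(A/D)^2N_0^2\log(KN_0/D)\le\bar s^{\,\gamma-1}$.

For example, take finitely many fixed step patterns at distinct locations, at least one of them closed, and shrink them by a common factor. Since $\mathcal E_c\le\bar sA^2$, every sparse sequence has $R=O(\bar s^\gamma T_{\rm det})$ and $\bar s=o(\varrho)$.

A lower bound must involve alternatives to $f$. Take a cluster attaining $T_{\rm det}$, let $s$ be its width, and put

$$q=\log(1/s),\qquad L=\lfloor q/(\log q)^2\rfloor,\qquad\text{so that }q^L=s^{-o(1)}.$$

The neighbourhood $\mathcal N(f)$ consists of the functions obtained in three steps.

1. Remove this cluster. Stretch it by a factor $\rho\in[1,q^L]$ and multiply its jumps by $\rho^{-1/2}$, which preserves its energy.
2. Reinsert it at distance at least $\varrho/q$ from the other change points and from $\{0,1\}$.
3. Move each change point by at most $\ell/q$.

Uniformly over $f'\in\mathcal N(f)$, we have $T_{\rm det}(f')\sim T_{\rm det}(f)$ and $T_{\rm loc}(f')\ge T_{\rm loc}(f)$. These functions again form sparse sequences, with constants $2K$ and $\gamma/2$. So MSH, tuned for $2K$, eventually solves each of them within $(1+\varepsilon)T^*(f')$.

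**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Eventually along any sparse sequence, for every policy there is an $f'\in\mathcal N(f)$ that it does not solve within budget $(1-\varepsilon)T^*(f')$. In particular, no policy with fixed budget $(1-2\varepsilon)T^*(f)$ solves all of $\mathcal N(f)$.*

*Proof sketch* (see Appendix B). We hide the cluster at one of $L$ scales. We couple the $L$ candidate positions so that the learner's sampling densities around them form a martingale in the scale. By Doob's inequality, with probability bounded away from zero no scale is oversampled. The $L$ likelihood ratios are then nearly uncorrelated, so a squared signal below $2\log L$ goes unnoticed. A change of amplitude produces the term in $\delta$. A strong converse shows that localisation must be paid for separately. ∎

If $\eta$ is polynomial in $s$, then $T^*(f')\sim T^*(f)$ on $\mathcal N(f)$. In that case (1) is also the asymptotic minimax fixed budget over $\mathcal N(f)$.

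## 5 Estimating the Reward Function

The iterated logarithm is not tied to separated clusters or to fixed $m$. Let $\mathcal F_m$ be the set of step functions with $|f|\le1$ and at most $m$ change points. A policy now returns an estimate $\hat f$ after $T$ samples, and $\|\cdot\|$ is the $L^2[0,1]$ norm. Assume $m\ge2$ and $T\ge Cm$.

### 5.1 Upper Bound

**Theorem 3.** *There is a policy such that, for every $f\in\mathcal F_m$, with probability at least $19/20$,*

$$\|\hat f-f\|^2\le C\,\frac mT\log\log\frac Tm .$$

### 5.2 Lower Bound

**Theorem 4.** *For every policy there is an $f\in\mathcal F_m$ such that, with probability at least $1/16$,*

$$\|\hat f-f\|^2\ge c\,\frac mT\log\log\frac Tm .$$

Both proofs are in Appendix C. With an equispaced design, the rate is $(m/T)\log(T/m)$ (see Gao et al., 2020).

## 6 Discussion

Formula (1) says which changes are hard to find, what they cost, and how detection and localisation combine. Adaptive sampling removes the penalty for not knowing where a feature is, but leaves a penalty for not knowing its width.

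Some cases remain open. Our exact constants assume Gaussian noise of known variance and fixed $m$, and MSH takes $\delta$ as an input. When no cluster is closed, Theorem 1(a) identifies the leading term only if $R=o(T_{\rm loc})$. We have also not determined the constant for clusters nested at very different scales.

## References

- E. Arias-Castro, D. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inf. Theory*, 2005.
- M. Ben-Or and A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). *FOCS*, 2008.
- A. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 2013.
- M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 1974.
- R. Castro and E. Tánczos. Adaptive sensing for estimation of structured sparse signals. *IEEE Trans. Inf. Theory*, 2015.
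- R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
- L. Dümbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 2001.
- R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- K. Frick, A. Munk and H. Sieling. Multiscale change point inference. *J. R. Stat. Soc. B*, 2014.
- C. Gao, F. Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 2020.
- M. Graf and V. Thuot. The sample complexity of multiple change point identification under bandit feedback. arXiv:2605.13252, 2026.
- L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. *ICALP*, 2024.
- P. Hall and I. Molchanov. Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Ann. Statist.*, 2003.
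- J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 2011.
- M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- Y. Lan, M. Banerjee and G. Michailidis. Change-point estimation under adaptive sampling. *Ann. Statist.*, 2009.
- J. Lazzaro and C. Pike-Burke. Fixed-budget change point identification in piecewise constant bandits. arXiv:2501.12957, 2025a.
- J. Lazzaro and C. Pike-Burke. Fixed-confidence multiple change point identification under bandit feedback. *ICML*, 2025b.
- N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.*, 2023.

# Appendix

## A Proofs for the Identification Upper Bound

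We take $\varepsilon\le1/10$ and prove Theorem 1 with $1+O(\varepsilon)$ in place of $1+\varepsilon$, where the implied constant is universal. Rescaling $\varepsilon$ gives the statement.

### A.1 Scan

Call a cell *pure* if $f$ is constant on it. For a window $W$, let $e(W)=\min_\mu\int(f-\mu)^2$, where the integral is over its pure cells.

**Lemma 1.** *In each epoch, Scan takes at most $\varepsilon^2n$ samples over all levels. Let $d=\log(1/\delta')$ with $\delta'\le1/4$. A window $W$ of level $j$ with $2^j\le\varepsilon n$ survives with probability at least $1-\delta'$ if*

$$u:=\sqrt{(1-\varepsilon)\,n\,e(W)}\ \ge\ (1+\varepsilon)\big(\sqrt{2\log j}+\sqrt{2d}\big)+C.$$

*Proof.* Halving rounds occur only if $k_j>k_*$, and then $k_j\le2\beta2^jj^{-1-\varepsilon}$. Their cost at level $j$ is at most

$$\sum_{i\ge1}k_j2^{1-i}\cdot Q\cdot16i\,n2^{-j}\le128\beta Qnj^{-1-\varepsilon}.$$

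Since $\sum_jj^{-1-\varepsilon}\le2/\varepsilon$, the first claim follows.

Every score has the form $|\vartheta+\xi|$, with $\vartheta$ deterministic and $\xi$ standard Gaussian in dimension $Q-1$. Hence $\mathbb P(Z\le|\vartheta|-x)\le e^{-x^2/2}$. For $W$ on the uniform sample, $|\vartheta|\ge u$.

Call a window *null* if $f$ is constant on it. Then $\vartheta=0$ and $\mathbb P(Z>\sqrt Q+x)\le e^{-x^2/2}$. At most $mQ\le k_*/2$ windows of any level are not null.

*Initial selection.* Put $k'=k_j/(2Q)\ge\varepsilon^{-2}$ and

$$p=\frac{\beta j^{-1-\varepsilon}}{2eQ}\Big(\frac{\delta'}{4Q}\Big)^{\varepsilon^2},\qquad z=\sqrt Q+\sqrt{2\log(1/p)}.$$

Then $z\le(1+\varepsilon)\sqrt{2\log j}+\varepsilon\sqrt{2d}+C'$ for a constant $C'$. For large enough $C$, this gives $u-z\ge\sqrt{2d}+2$. So $W$ scores at most $z$ with probability at most $\delta'/4$.

If $W$ scores above $z$ and is dropped, at least $k_j/2$ null windows score above $z$. The windows split into $Q$ families of disjoint ones, and scores within a family are independent. Some family must contain $k'$ such null windows. This has probability at most $Q(e2^jp/k')^{k'}\le\delta'/4$.

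*Round $i$.* Now $|\vartheta|\ge4\sqrt i\,u$ for $W$, and we may assume $u\ge\sqrt Q$. Compare all scores with $2\sqrt i\,u$. The window $W$ falls below this value with probability at most $e^{-iu^2/2}$. Each null window exceeds it with at most the same probability, independently.

If $2k$ windows enter the round, the probability that $k/2$ null windows exceed it is at most $(16e^{-iu^2/2})^{k/2}$. So $W$ is dropped with probability at most $17e^{-iu^2/2}$. Since $u^2\ge2d+C$, these bounds sum to at most $\delta'/2$. ∎

### A.2 Refine

**Lemma 2.** *There is a constant $\varepsilon_1>0$ with the following property. Suppose $[a,a')$ contains exactly one change point $x^*$, with jump $\Delta$, and we have estimates of $f(a)$ and $f(a')$ accurate to $\varepsilon_1|\Delta|$. Then $x^*$ can be located to within $\eta$, with failure probability at most $\delta/(4m)$, using at most*

$$(1+O(\varepsilon))\frac{\log(1/\eta)}{I(|\Delta|/2)}+\frac{C\log(1/\delta)}{\Delta^2}$$

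*samples.*

*Proof.* Let $\hat\Delta$ and $\hat\mu$ be the difference and the average of the two estimates. Put $u=\lceil\varepsilon/\hat\Delta^2\rceil$. A *reading* at $x$ is $Y=\operatorname{sign}(\hat\Delta)\sqrt u\,(\bar y-\hat\mu)$, where $\bar y$ averages $u$ fresh samples at $x$.

Let $\alpha=|\Delta|\sqrt u/2$ and $\hat\alpha=|\hat\Delta|\sqrt u/2$. A reading is Gaussian with variance 1. Its mean is within $2\varepsilon_1\alpha$ of $\alpha$ if $x>x^*$, and of $-\alpha$ otherwise. For small $\varepsilon_1$ we have $\alpha\in[\sqrt\varepsilon/3,K]$, and $\alpha^2\le\varepsilon$ whenever $u>1$. By (2),

$$I(\alpha)\ge(1-\varepsilon)\,u\,I(|\Delta|/2).\tag{3}$$

Start from the uniform density on $[a,a']$. At each step, take a reading $Y$ at the median. Multiply the density by $1+\tanh(\hat\alpha Y)$ to the left of the median and by $1-\tanh(\hat\alpha Y)$ elsewhere. The total mass stays equal to 1.

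The increments of the log density at $x^*$ are bounded below by i.i.d. copies of

$$X=\log\big(1+\tanh(\hat\alpha((1-2\varepsilon_1)\alpha+\xi))\big).$$

This is a $2\hat\alpha$-Lipschitz function of $\xi$. Since $\alpha$ ranges over a compact set, we can fix $\varepsilon_1$ so that $\mathbb EX\ge(1-\varepsilon)I(\hat\alpha)$ and $I(\hat\alpha)\ge(1-\varepsilon)I(\alpha)$. Take

$$n'=\big\lceil(1+3\varepsilon)\log(2/\eta)/I(\hat\alpha)+C\log(1/\delta)\big\rceil$$

steps. By Gaussian concentration, the final density at $x^*$ exceeds $2/\eta$ with probability at least $1-\delta/(8m)$.

List $a$, $a'$ and all queried points. The density is constant between consecutive listed points. On the event above, some listed point is therefore less than $\eta/4$ from $x^*$.

Let $G$ consist of $a$, $a'$ and all points $z\pm\eta/4\in(a,a')$ with $z$ listed. The two neighbours in $G$ that bracket $x^*$ are then at most $\eta/2$ apart.

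The sign of an average of $C$ readings compares a point with $x^*$, with error probability at most $1/3$. Feige et al. (1994) show that $O(\log(|G|/\delta'))$ such independent comparisons find the bracketing pair with probability at least $1-\delta'$. Take $\delta'=\delta/(8m)$ and return the left point of the pair.

This last search takes at most $\varepsilon n'+C\log(1/\delta)$ readings. Each reading costs $u\le C/\Delta^2$ samples, so (3) gives the stated total. ∎

### A.3 Proof of Theorem 1

Imagine the epochs continuing after MSH stops. In each epoch, all runs of Resolve together take at most $\sum_N\varepsilon^2n/N\le\varepsilon^2n$ samples. The epoch sizes up to $n$ sum to at most $4n/\varepsilon$. By Lemma 1, at most $(1+8\varepsilon)n$ samples have been taken by the end of the epoch of size $n$.

Let $\mathcal G$ be the event that every evaluation, in every run of Resolve, is within its radius $w$ of the truth. A union bound gives

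$$\mathbb P(\mathcal G^c)\le\sum_{r,N}\frac{\delta}{8Nr^2}\le\frac\delta4.$$

On $\mathcal G$, two evaluated points that differ have a true difference above $w/\varepsilon_1$. Conversely, two evaluated points with a true difference above $(4+1/\varepsilon_1)w$ do differ.

Thus, on $\mathcal G$, any $m$ disjoint recorded intervals contain exactly one change point each, and their endpoint evaluations satisfy the hypothesis of Lemma 2. All calls to Refine then succeed except with probability $\delta/4$. Their extra cost $C\log(1/\delta)/\Delta_i^2$ is absorbed in both bounds of the theorem. It remains to bound the stopping epoch.

*Part (a).* Let $N$ be the smallest power of two above a large constant times $N_0$. Consider the first epoch with $n\ge(1+C_2\varepsilon)T_{\rm det}+CR$, where $C_2$ is a large universal constant. Since $r=O(\log n/\varepsilon)$, Resolve$(N)$ is run in this epoch and satisfies $(4+1/\varepsilon_1)w<D$.

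Take a closed cluster of width $s$ and energy $\mathcal E$. Choose $j$ with $h=2^{-j}\in(\varepsilon s/2K,\varepsilon s/K]$. Then $j\le N$. Let $W$ be the window whose first cell contains the left end of the cluster. Its length lies in $[4s/\varepsilon,9s/\varepsilon]$. For small $c_0$, it lies in $[0,1]$ and meets no other cluster.

Let $g$ be $f$ minus its value beside the cluster, and let $P$ be the union of the pure cells inside the cluster. Each internal segment loses at most $2h$ of its length, so $\int_Pg^2\ge(1-2\varepsilon)\mathcal E$. The window also contains pure cells of total length at least $s/\varepsilon$ on which $g=0$. By Cauchy–Schwarz,

$$e(W)\ge\int_Pg^2-\frac\varepsilon s\Big(\int_Pg\Big)^2\ge(1-3\varepsilon)\mathcal E.$$

We have $\log j\le\log\log(1/s)+C$ and $nh\ge\varepsilon K^{-3}\log\log(1/s)$. For small $c_0$, the hypotheses of Lemma 1 therefore hold with $\delta'=\delta/(4m)$. Its additive constants are absorbed by $\varepsilon\sqrt{\log\log(1/s)}$. So these windows survive for all closed clusters, except with probability $\delta/4$.

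On this event and $\mathcal G$, we claim that Resolve$(N)$ evaluates a point in every segment.

- The grid of spacing $1/N<\varrho$ meets every segment outside the clusters.
- The cell endpoints of $W$ meet every segment inside the corresponding closed cluster.
- For an open cluster, the grid has points on its two sides with different values. Some neighbouring pair between them has a non-zero true difference. This pair spans change points of this cluster only, so all true differences within it are $0$ or at least $D$. At most $m$ neighbouring pairs differ, so this pair is bisected, and each step keeps a non-zero difference. Hence $z$ is within $2^{-N}\le\ell/(4K)$ of a change point of the cluster. If the cluster has width $s>0$, step 3 with $2^{-i}\in(s/4K,s/2K]$ meets all its internal segments.

Points in consecutive segments differ, so $m$ disjoint intervals are recorded and MSH stops by this epoch. The total failure probability is at most $3\delta/4$.

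*Part (b).* For each $i$, choose $j$ with $2^{-j}\in(d_i/4Q,d_i/2Q]$. Take a window $W_i$ with $x_i^*$ in a middle cell. These windows are disjoint, and $e(W_i)\ge2^{-j}\Delta_i^2/2$.

Consider the first epoch in which $n$ exceeds a large constant times the maximum in (b). By Lemma 1, all the $W_i$ survive except with probability $\delta/4$.

For each $i$, let $N$ be the smallest power of two that is at least $j$. Then $N^2\log N\le C/d_i$, so Resolve$(N)$ has $(4+1/\varepsilon_1)w<|\Delta_i|$. The term $\log r$ in $w$ is covered by the iterated logarithm in (b). On $\mathcal G$ this run records $W_i$, so MSH stops by this epoch. ∎

## B Proofs for the Identification Lower Bound

### B.1 A Strong Converse for Localisation

The following is the usual information density argument.

**Lemma 3.** *Suppose $x_i^*$ is uniform on $M$ points spaced $2\eta$ apart, inside an interval containing no other change point, and everything else is fixed. Let $N_i$ count the actions in this interval, and let $I_i=I(|\Delta_i|/2)$. Then every policy satisfies*

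$$\mathbb P\big(N_iI_i\le(1-\varepsilon/2)\log M,\ |\hat x_i-x_i^*|<\eta\big)\le2M^{-c}.$$

*Proof.* Define a reference law under which observations in the interval follow the equal mixture of the two adjacent Gaussians. It does not depend on $x_i^*$, so under it $\hat x_i$ is accurate with probability at most $1/M$.

Under the true law, the log likelihood ratio is the sum of the first $N_i$ terms of an i.i.d. sequence $\log(1+\tanh(\alpha(\alpha+\xi)))$, with $\alpha=|\Delta_i|/2$. These terms have mean $I_i$ and sub-Gaussian variance proxy $4\alpha^2\le CI_i$.

Consider the event $N_iI_i\le(1-\varepsilon/2)\log M$. By the exponential maximal inequality, the part of it where the ratio exceeds $M^{1-\varepsilon/4}$ has probability at most $M^{-c}$. On the rest, an accurate output has probability at most $M^{1-\varepsilon/4}/M$. ∎

### B.2 Proof of Theorem 2

We may truncate the policy at the largest relevant budget, so that its horizon is finite. Write $f=f_0+g((\cdot-x_0)/s)$, where $g$ is supported on $[0,1]$ and describes the chosen cluster. Its energy is $\mathcal E=s\|g\|^2$. Its segments have length at least $1/K$, so $g^2\le K\|g\|^2$. Put

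$$a=\log q,\quad d=\log(1/\delta),\quad U=2(\sqrt a+\sqrt d)^2=\mathcal E\,T_{\rm det},\quad T_1=\lfloor(1-\varepsilon/2)T_{\rm det}\rfloor.$$

Note that $\log L\sim a$.

**Step 1: coupled alternatives.** Let $s_k=sq^{L-k}$ for $1\le k\le L$. With $\omega=\varepsilon/(56K)$, define

$$\kappa(x)=\sup_{|y-x|\le2\omega}g(y)^2+\omega\|g\|^2\mathbb 1_{[-1,2]}(x).$$

Then $\int\kappa\le(1+4K\omega+3\omega)\|g\|^2\le(1+\varepsilon/8)\|g\|^2$.

Draw $z_1$ uniformly from the points at distance at least $2\varrho/q$ from $\{0,1\}$ and from the change points of $f_0$. This set has measure $1-o(1)$. Let $z_{k+1}=z_k+s_kX_k$, where the $X_k$ are i.i.d. with density proportional to $\kappa$.

The $k$th alternative places the cluster at $z_k$, with width $s_k$ and energy $\mathcal E$. We then shift each change point $i$ by an independent amount $\theta_i$. It is uniform on $M=\max(1,\lfloor\ell/(2q\eta)\rfloor)$ values spaced $2\eta$ apart in $[0,\ell/q]$.

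Each change point thus ranges over its own *zone* of length $\ell/q$, and the zones are disjoint. The zones of $f_0$ are the *background zones*. Write the alternative as $f_{0,\theta}+\varphi_k\in\mathcal N(f)$, and call $f_{0,\theta}$ the null.

Let $p_k$ be the density of $z_{L+1}-z_k$. This variable equals $s_k(X_k+\zeta)$, where $\zeta$ is independent of $X_k$ and $|\zeta|\le4/q\le\omega$. Therefore

$$p_k(s_kx)\ge\frac{\sup_{|y-x|\le\omega}g(y)^2+\omega\|g\|^2\mathbb 1_{[-1/2,3/2]}(x)}{s_k\int\kappa}.$$

The shifts are at most $\omega s_k$. So $\varphi_k$ is supported in $S_k=z_k+s_k[-1/2,3/2]$, and

$$\varphi_k^2\le(1+\varepsilon/8)\,\mathcal E\,p_k(\cdot-z_k),\qquad
\mathbb 1_{S_k}\le\frac{2s_k}\omega\,p_k(\cdot-z_k),\qquad
\varphi_k^2\le\frac{K\mathcal E}{s_k}.\tag{4}$$

**Step 2: a martingale in the scale.** Let $\nu$ be the first time at which the policy has either terminated or played $T_1$ actions outside the background zones. For $t\le\nu$, put

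$$\Psi_k(t)=\sum_{t'\le t}p_k(x_{t'}-z_k),\qquad\lambda=T_1/(1-\varepsilon/8).$$

*Interrupt* the run just before any action that would make $\max_k\Psi_k>\lambda$. The *stopped transcript* ends at the interruption, or at $\nu$ if there is none. It includes the policy's internal randomness.

Let $B$ be the event that there is no interruption and that the policy has not terminated at $\nu$ with an estimate within $\eta+4s_1$ of $z_1$.

Under the null, the uninterrupted run is independent of $z=(z_k)$. Given that run, $(\Psi_k(\nu))_{k\le L}$ is a non-negative martingale in $k$, because

$$\mathbb E\big[p_{k+1}(x-z_{k+1})\mid z_1,\dots,z_k\big]=p_k(x-z_k).$$

Actions in background zones contribute nothing, so $\mathbb E\Psi_1(\nu)\le(1+o(1))T_1$. By Doob's inequality, the probability of interruption is at most $1-\varepsilon/8+o(1)$. The other condition in $B$ fails with probability $O(m(\eta+s_1))=o(1)$. Averaging over $z$ and $\theta$, we eventually have

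$$\mathbb P_{\rm null}(B)\ge\varepsilon/9.\tag{5}$$

By (4), every stopped transcript satisfies

$$\sum_t\varphi_k(x_t)^2\le v:=(1-\varepsilon/4)U,\qquad\#\{t:x_t\in S_k\}\le2s_k\lambda/\omega.\tag{6}$$

For $k<k'$, it also satisfies

$$\sum_t|\varphi_k(x_t)\varphi_{k'}(x_t)|\le\frac{K\mathcal E}{\sqrt{s_ks_{k'}}}\cdot\frac{2s_{k'}\lambda}\omega\le\frac{CU}{\sqrt q}.\tag{7}$$

**Step 3: a weakened signal is invisible.** Let $b=\sqrt a/(\sqrt a+\sqrt d)$, so that $b^2U=2a$. Fix $z$ and $\theta$. Let $\Lambda_k$ be the likelihood ratio of $f_{0,\theta}+b\varphi_k$ to the null on the stopped transcript. Put

$$\tilde\Lambda_k=\Lambda_k\mathbb 1\{\Lambda_k\le L^{1-\varepsilon/8}\}.$$

Under $f_{0,\theta}+b\varphi_k$, the variable $\log\Lambda_k$ is at most $(1-\varepsilon/4)a$ plus a centred term of variance at most $2a$, by (6). Since $\log L\sim a$, Chebyshev's inequality gives $\mathbb E_{\rm null}\tilde\Lambda_k=1-o(1)$.

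For $k\ne k'$, the product $\Lambda_k\Lambda_{k'}$ equals the likelihood ratio of $f_{0,\theta}+b\varphi_k+b\varphi_{k'}$ multiplied by $\exp\big(b^2\sum_t\varphi_k(x_t)\varphi_{k'}(x_t)\big)$. By (7),

$$\mathbb E_{\rm null}\Big(\frac1L\sum_k\tilde\Lambda_k\Big)^2\le L^{-\varepsilon/8}+e^{Ca/\sqrt q}=1+o(1).$$

Hence $L^{-1}\sum_k\Lambda_k\to1$ in mean under the null, uniformly in $z$ and $\theta$. Combining this with (5), there are fixed $z$ and $k$ such that $B$ has probability at least $\varepsilon/10$ under $f_{0,\theta}+b\varphi_k$, averaged over $\theta$.

**Step 4: restoring the amplitude.** Under this weakened law, let $S=\sum_t\varphi_k(x_t)\xi_t$ over the stopped transcript. Then $\mathbb ES^2\le v$, so $S\ge-\sqrt{20v/\varepsilon}$ except with probability $\varepsilon/20$.

Put $f'=f_{0,\theta}+\varphi_k$. The log likelihood ratio of $f'$ to the weakened law is at least $(1-b)S-(1-b)^2v/2$. Also $(1-b)^2v=2(1-\varepsilon/4)d$. Still averaging over $\theta$,

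$$\mathbb P_{f'}(B)\ge\frac\varepsilon{20}\exp\Big(-(1-\varepsilon/4)d-\sqrt{40d/\varepsilon}\Big)\ge2\delta\tag{8}$$

for large $d$.

**Step 5: too little budget remains.** Let $\mathcal S$ be the event that the policy returns accurate estimates by time $(1-\varepsilon)T^*(f')$. The hidden change points lie within $4s_1$ of $z_1$. So on $B\cap\mathcal S$ the policy did not terminate at $\nu$, and by then it had played $T_1$ actions outside the background zones.

By (6), only $o(T_{\rm det})$ of these actions fell in the hidden zones. If $N_i$ counts all actions in zone $i$, then on $B\cap\mathcal S$

$$\sum_iN_i\le(1-\varepsilon)T^*(f')-T_1+o(T_{\rm det})\le(1-\varepsilon)T_{\rm loc}(f')-\frac\varepsilon3T_{\rm det}.$$

If the right side is negative, $B\cap\mathcal S$ is empty. Otherwise, use $T_{\rm loc}(f')\le Cq^LD^{-2}\log(1/\eta)$ and $T_{\rm det}\ge U/(\bar sA^2)$. Sparsity then gives

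$$\log(1/\eta)\ge UN_0^2\,\bar s^{-\gamma+o(1)}.$$

It follows that $\log M\sim\log(1/\eta)$ and $d=o(\log M)$.

On $B\cap\mathcal S$, some $i$ has $N_iI_i\le(1-\varepsilon)\log(1/\eta)\le(1-\varepsilon/2)\log M$. Apply Lemma 3 to each $i$, conditionally on the other shifts. This gives $\mathbb P_{f'}(B\cap\mathcal S)\le2mM^{-c}=o(\delta)$.

In both cases, (8) shows that $\mathbb P_{f'}(\mathcal S^c)>\delta$ for some $\theta$. ∎

## C Proofs for Estimation

### C.1 Proof of Theorem 3

**The policy.** Choose powers of two $N\in[m,2m)$ and $n\in(T/2000,T/1000]$. Put $H=\log_2(n/N)\ge16$ and $\lambda^2=80\log H/n$.

Let $\bar f$ be the average of $f$ on each grid cell of length $1/n$. It has at most $2m$ jumps, and $\|f-\bar f\|^2\le m/n$.

For a dyadic interval $J$ of *depth* $i\in\{0,\dots,H-1\}$, meaning $|J|=2^{-i}/N$, let $\theta_J$ be the Haar coefficient of $f$. A *sweep* of $J$ takes one sample at a uniform point of each grid cell in $J$. It estimates $\theta_J$ with a centred sub-Gaussian error of variance proxy $2/n$.

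One sweep of $[0,1]$ gives a first estimate for every $J$. For $J$ of depth $i$, take fresh sweeps while all its estimates exceed $\lambda/2$ in absolute value, up to $i+1$ estimates in total. *Mark* $J$ if all $i+1$ do. Give up if this stage would exceed $T/2$ samples.

Let $P$ be the coarsest dyadic partition that refines the grid of spacing $1/N$ and splits every marked interval. Put $S=\sum_{J\in P}\sqrt{|J|}$. On each $J\in P$, let $\hat f$ be the average of $\lfloor T\sqrt{|J|}/(2S)\rfloor$ fresh uniform samples, or $0$ if this number is zero.

**Cost.** At each depth, $f$ is non-constant on at most $m$ intervals. Their extra sweeps cost at most $\sum_im\,i\,n2^{-i}/N\le2n$. An interval on which $f$ is constant passes each test with probability at most $2H^{-5}$. Such intervals therefore cost at most $n$ in expectation. The first stage has expected cost at most $4n$, so we give up with probability at most $0.008$.

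**Variance.** The number $F$ of marked intervals on which $f$ is constant satisfies

$$\mathbb EF\le\sum_iN2^i(2H^{-5})^{i+1}\le N.$$

Every split interval either contains a jump or contains one of these $F$ intervals. Summing geometric series over the depth gives $S\le\sqrt N+4(m+F)/\sqrt N$. So $S^2\le Cm$ with probability at least $0.99$.

Let $f_P$ average $f$ on the cells of $P$. Given $P$, we have $\mathbb E\|\hat f-f_P\|^2\le8S^2/T$.

**Bias.** The Haar expansion of $u=\bar f-f_P$ involves only unmarked intervals. Write $u=u_1+u_2$, where $u_1$ collects the coefficients with $|\theta_J|\le\lambda$.

There are at most $mH$ larger coefficients. Each is unmarked with probability at most $2He^{-n\theta_J^2/16}$. Since $xe^{-nx/16}$ decreases for $x\ge\lambda^2$, we get $\mathbb E\|u_2\|^2\le m\lambda^2$.

The function $u$ vanishes on cells of $P$ where $\bar f$ is constant. The other cells split into at most $4m$ intervals $J$, each a union of grid cells on which $u$ is constant. Each such $J$ contains a dyadic interval $J'$ with $|J'|\ge|J|/4$.

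Only ancestors of $J'$ contribute to the average of $u_1$ over $J'$. That average is therefore at most $3\lambda|J'|^{-1/2}$ in absolute value. Hence

$$\|u\|^2\le4\sum_J|J'|\,(\operatorname{avg}_{J'}u)^2\le8\big(36m\lambda^2+\|u_2\|^2\big).$$

Apply Markov's inequality at level $0.01$ to $\|u_2\|^2$ and to $\|\hat f-f_P\|^2$. The total failure probability is below $1/20$. Outside these failures, the error is at most $Cm\lambda^2$. ∎

### C.2 Proof of Theorem 4

Divide $[0,1]$ into $m'=\lfloor m/2\rfloor$ equal blocks. For an integer $L$, put $v=\frac12\log L$. Take the smallest $L$ with $v4^L\ge16T/m'$. Then $4^{-L}$ is of order $(m/T)\log\log(T/m)$, and $L\ge144$ when $T\ge Cm$.

**One block.** Draw $x$ uniformly from the block. For $1\le k\le L$, let $J_k(x)$ be the dyadic subinterval of the block that contains $x$ and has relative length $4^{k-L}$. The random bump is $2^{-k}\mathbb 1_{J_k(x)}$, with $k$ uniform. Its squared norm is always $4^{-L}/m'$.

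Suppose a policy takes at most $4T/m'$ samples in the block, in expectation, when the block is empty. We claim that the laws of its transcript with and without the bump are within total variation $1/2$.

Interrupt the run before any $J_k(x)$ receives more than $v4^k$ samples. For a run with $N$ samples in the block, the maximal dyadic intervals exceeding these limits are disjoint. Their total relative length is at most $4^{-L}N/v$. When the block is empty, the probability of interruption is therefore at most $1/4$.

Fix $x$, and let $\Lambda_k$ be the stopped likelihood ratios. The product identity in Step 3 of Appendix B.2 gives

$$\mathbb E_0\Lambda_k\Lambda_{k'}\le\exp\big(v2^{-|k-k'|}\big)\le1+2^{-|k-k'|}e^v.$$

The $\chi^2$ divergence of the mixture over $k$ is thus at most $3e^v/L\le1/4$. So the stopped laws are within total variation $1/4$. Adding the probability of interruption and averaging over $x$ proves the claim.

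**All blocks.** Put a random bump in each block independently with probability $1/2$. The resulting function lies in $\mathcal F_m$.

At least half of the blocks receive at most $2T/m'$ samples in expectation. Each of these receives at most $4T/m'$ in expectation given that it is empty. The other blocks can be simulated by the policy's internal randomness, so the claim applies to each such block.

Declare a block occupied if $\int\hat f^2$ over it exceeds $4^{-L}/(4m')$. On each of the blocks above, this decision is wrong with probability at least $1/4$. The fraction of wrong decisions therefore has mean at least $1/8$, so it is at least $1/16$ with probability at least $1/16$.

By the triangle inequality, each wrong decision contributes at least $4^{-L}/(4m')$ to $\|\hat f-f\|^2$. Hence the loss is at least $4^{-L}/64$ with probability at least $1/16$ under the prior. The same then holds for some $f\in\mathcal F_m$. ∎
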